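# A SPEED–MEMORY THEOREM FOR FINITE STATE MODELS OF PROBABILITY MATCHING, AND SOME APPLICATIONS TO LEARNING WITH SEVERAL RESPONSES

Claude

*Autonomous unpublished manuscript*

A finite state learning model with $r$ responses is required to match reinforcement probabilities to within $\varepsilon$ on all but an expected $T+\delta n$ of its first $n$ trials. This must hold for every $n$, every initial state, and every schedule that satisfies a fixed Doeblin condition. For small $\varepsilon$ and $\delta\le 1/8$, the least possible $T$ has order $\varepsilon^{-2}\log(1/\delta)$. For all $T$ above a constant multiple of this, the least number of states is determined up to constant factors in that number and in $T$. The one exception is $r=3$, where logarithmic factors in $1/\varepsilon$ remain in the term that does not involve $T$. With two responses, speed has no effect on the order of the memory required. With three or more, and with $\delta$ small and fixed, the exponent of $1/\varepsilon$ in the number of states falls from $r$ to $r-1$ as $\delta T\varepsilon^2$ passes between two constants.

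## 1. *Introduction*

On each trial of a probability learning experiment a subject makes one of the responses $A_1,\dots,A_r$, and the experimenter then designates one of them as correct. Let $\pi_{ij}$ be the probability that $A_j$ is designated (outcome $O_j$) after $A_i$ has been made. Throughout the paper $r\ge2$ and $0<\eta\le1$ are fixed, and a *schedule* is a stochastic matrix $\Pi=(\pi_{ij})$ with

$$\sum_j\min_i\pi_{ij}\ge\eta. \tag{1}$$

When $\eta=1$ these are the noncontingent schedules, whose rows are all equal. Every schedule has a unique probability vector $\rho$ with $\rho\Pi=\rho$, and a subject *matches probabilities* if his response probabilities are close to $\rho$. For two responses, $\rho_1=\pi_{21}/(\pi_{12}+\pi_{21})$.

Norman and Graham [1968] showed that, in several two-response models with small step size $\theta$, the asymptotic response probability is approximately normal with variance of order $\theta$. In their stimulus sampling example $\theta$ is the reciprocal of the number of stimulus elements. A single parameter therefore governs the accuracy of matching, the speed of adjustment to a new schedule, and the number of states. This paper asks which combinations of these three quantities are possible in any finite state model, with any number of responses.

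Call a trial a *mismatch* if some response probability differs from the corresponding coordinate of $\rho$ by more than $\varepsilon$. Let $M_n$ be the number of mismatches in the first $n$ trials. A model is an $(\varepsilon,\delta,T)$-*learner* if

$$E[M_n]\le T+\delta n \tag{2}$$

for every $n$, every schedule, and every initial state. Thus $\delta$ bounds the asymptotic frequency of mismatches, and $T$ bounds the cost of relearning. If the schedule is changed on $k$ prescribed trials, at most $(k+1)T+\delta n$ mismatches are expected. Let $N(\varepsilon,\delta,T)$ be the least number of states of such a learner.

The main result is the speed–memory theorem of Section 3, called SMT below. Suppose that $\varepsilon$ is small and $\delta\le1/8$. Learners exist only if $T$ is at least of order $\varepsilon^{-2}\log(1/\delta)$. If $T$ exceeds a suitable multiple of this and $r\ne3$, then $N(\varepsilon,\delta,T)$ has the order of

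$$(\varepsilon^{-2}+\varepsilon^{1-r})\log\frac1\delta\;+\;\varepsilon^{-r}\log^+\frac{\text{const}}{\delta T\varepsilon^2}. \tag{3}$$

Here $\log^+=\max(\log,0)$, and the constant is not the same in the upper and lower bounds. For $r=3$ the lower bound is unchanged, but the first term of the upper bound has extra logarithmic factors.

The second term of (3) is the subject of this paper. It arises because a learner must keep testing whether its present behavior is still correct, and a test takes about $\varepsilon^{-2}$ trials. If $\delta T$ is larger than this, the learner can afford to mismatch while testing. It can then discard most of its estimate, use the freed memory for the test, and reconstruct the estimate afterwards. If $\delta T$ is smaller, it must test while continuing to respond correctly. This requires at least of order $1/\varepsilon$ states for each distinguishable response vector.

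The closest earlier work concerns estimation of a single probability, which corresponds to $r=2$, $\eta=1$ and unrestricted $T$. Samaniego [1973] attained mean square error of order $1/N$ with $N$ states, and Leighton and Rivest [1986] proved this order optimal. Jain and Tyagi [2018] studied the same limitation further, and Berg, Ordentlich and Shayevitz [2021] attained the order without randomization. Wu, Wang and Deng [2026] relate memory, confidence and sample size in the estimation of a fixed mean. A survey is given by Berg, Ordentlich and Shayevitz [2024]. I know of no published result that gives matching bounds for the memory required by relearning with several responses.

Section 2 gives some consequences of SMT. There and below $L=\log(1/\delta)$, and $c$, $C$, $\varepsilon_0$ are the constants of the theorem. Constants implied by $O$ and $\asymp$ depend only on $r$ and $\eta$.

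## 2. *Some Corollaries of* SMT

In this section $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/8$.

### 2.1 *Two Responses*

If $T\ge C\varepsilon^{-2}L$, the logarithm in the second term of (3) is $O(L)$. For $r=2$ that term is therefore absorbed by the first.

**Corollary 1.** *If $r=2$, then $N(\varepsilon,\delta,T)\asymp\varepsilon^{-2}L$ for all $T\ge C\varepsilon^{-2}L$.*

Up to constants, then, the two-choice experiment shows no conflict between speed and economy of states.

### 2.2 *Rapid Relearning and the Pattern Model*

If $T\le\varepsilon^{-2}\delta^{-1/2}$ and $\delta$ is small, the same logarithm is at least $L/4$. The second term then determines the order, even when $r=3$.

**Corollary 2.** *For every $r\ge2$ there is a $\delta_0=\delta_0(r,\eta)>0$ such that*

$$N(\varepsilon,\delta,T)\asymp\varepsilon^{-r}L$$

*whenever $\delta\le\delta_0$ and $C\varepsilon^{-2}L\le T\le\varepsilon^{-2}\delta^{-1/2}$.*

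This may be compared with the pattern model [Estes, 1959]. With $m$ elements, its state is the list of the numbers conditioned to each response, so it has $\binom{m+r-1}{r-1}$ states. Suppose that $O_1$ and $O_2$ each have probability $1/2$. The number of elements conditioned to $A_1$ is then asymptotically binomial, and no value has probability above $\min(1/2,m^{-1/2})$. The asymptotic probability of matching is thus at most $1/2+2\varepsilon m^{1/2}$.

It follows that (2) forces $m\ge(3/(16\varepsilon))^2$, and the model needs at least of order $\varepsilon^{-2(r-1)}$ states, however large $T$ may be. This exponent agrees with that of Corollary 2 only when $r=2$.

### 2.3 *A Critical Speed*

The second term of the lower bound is at least a constant times $\varepsilon^{-r}$ when $\delta T\varepsilon^2\le c/2$. The second term of the upper bound vanishes when $\delta T\varepsilon^2\ge C$.

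**Corollary 3.** *Let $r\ge3$, and let $\delta$ and $A$ be fixed. Then*

$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon,\delta,A\delta^{-1}\varepsilon^{-2})}{\log(1/\varepsilon)}=
\begin{cases} r & \text{if } C\delta L\le A\le c/2,\\ r-1&\text{if } A\ge C.\end{cases}$$

The first range is nonempty for small $\delta$. A change in $T$ by a bounded factor can therefore change the necessary number of states by a full power of $1/\varepsilon$.

## 3. *A General Speed–Memory Theorem*

A *model* consists of a finite set of states, a probability vector $p(x)=(p_1(x),\dots,p_r(x))$ for each state $x$, and stochastic matrices $P_{ij}$ on the states. In state $x$ the response is $A_i$ with probability $p_i(x)$. If the outcome is $O_j$, the next state has distribution $P_{ij}(x,\cdot)$. The model has no clock and no other memory.

Write $|\cdot|$ for the maximum norm. A trial spent in $x$ is a mismatch if $|p(x)-\rho|>\varepsilon$. Put $N(\varepsilon,\delta,T)=\infty$ if no model satisfies (2).

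**Speed–Memory Theorem.** *There are positive constants $c$, $C$ and $\varepsilon_0$, depending only on $r$ and $\eta$, such that the following hold for $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1/8$ and $T\ge1$.*

(*i*) *If $T<c\varepsilon^{-2}L$, there is no $(\varepsilon,\delta,T)$-learner.*

(*ii*) *In all cases,*

$$N(\varepsilon,\delta,T)\ge c(\varepsilon^{-2}+\varepsilon^{1-r})L+c\,\varepsilon^{-r}\log^+\frac{c}{\delta T\varepsilon^2}.$$

(*iii*) *If $T\ge C\varepsilon^{-2}L$ and $r\neq3$, then*

$$N(\varepsilon,\delta,T)\le C(\varepsilon^{-2}+\varepsilon^{1-r})L+C\varepsilon^{-r}\log^+\frac{C}{\delta T\varepsilon^2}.$$

*For $r=3$ the same holds with the first term replaced by $C\varepsilon^{-2}\log(1/\varepsilon)\,(L+\log\log(1/\varepsilon))$.*

Two standard tools will be used. The first is the Markov chain tree theorem [Leighton & Rivest, 1986]. If a finite stochastic matrix $Q$ has a single ergodic class, the stationary probability of $x$ is proportional to

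$$\sum_f\prod_{y\ne x}Q(y,f(y)). \tag{4}$$

The sum is over the *trees rooted at* $x$. These are the maps $f$, defined on the states other than $x$, under whose iteration every state reaches $x$.

The second is relative entropy, $D(\alpha\|\alpha')=\sum\alpha\log(\alpha/\alpha')$. It obeys the chain rule, and it does not increase when the same stochastic map is applied to both arguments. For every event $B$,

$$D(\alpha\|\alpha')\ge\alpha(B)\log\frac1{\alpha'(B)}-\log2,\qquad
D(\alpha\|\alpha')\ge\Big(\sqrt{\alpha(B)}-\sqrt{\alpha'(B)}\Big)^2. \tag{5}$$

Put $d=r-1$.

### 3.1 *The Lower Bounds*

Fix an $(\varepsilon,\delta,T)$-learner. Only noncontingent schedules are needed, with common row $\pi$ in $K=\{\pi:\min_j\pi_j\ge1/(2r)\}$. For these $\rho=\pi$, and the states form a Markov chain with matrix

$$P_\pi=\sum_j\pi_jP_j,\qquad P_j(x,y)=\sum_ip_i(x)P_{ij}(x,y).$$

If $\pi,\pi'\in K$ and $h=2r|\pi-\pi'|$, then $|\pi_j/\pi_j'-1|\le h$, and likewise with $\pi$ and $\pi'$ interchanged. Hence

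$$e^{-h}P_\pi\le P_{\pi'}\le e^hP_\pi,\qquad
D\big(P_\pi(x,\cdot)\,\|\,P_{\pi'}(x,\cdot)\big)\le\sum_j\pi_j'\Big(\frac{\pi_j}{\pi_j'}-1\Big)^2\le h^2. \tag{6}$$

The matrices $P_\pi$, $\pi\in K$, have the same zero entries. Since (2) holds from every initial state, we may restrict them to a common ergodic class. Let $N$ be its size, let $\mu_\pi$ be the stationary distribution on it, and put

$$B_\pi=\{x:|p(x)-\pi|\le\varepsilon\}.$$

Letting $n\to\infty$ in (2) gives $\mu_\pi(B_\pi)\ge1-\delta$.

Let $Z$ be the set of probability vectors whose first $d$ coordinates each have the form $1/r+3\varepsilon k$, with $k$ an integer and $0\le k\le1/(6r^2\varepsilon)$. Then $Z\subset K$, its cardinality has order $\varepsilon^{-d}$, and the sets $B_\pi$, $\pi\in Z$, are disjoint. For small $\varepsilon$ every point of $Z$ has a neighbor in $Z$ at distance exactly $3\varepsilon$.

The following lemma supplies all of the dependence on $T$.

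**Lemma 1.** *Let $h=6r\varepsilon$. Then $4Th^2\ge L/6$, and each $B_\pi$, $\pi\in Z$, contains at least*

$$\frac1{2h}\log\frac1{72\,\delta Th^2}$$

*states.*

*Proof.* Let $\pi'$ be a neighbor of $\pi$, and write $\mu=\mu_\pi$ and $B=B_{\pi'}$. Thus $\mu(B)\le\delta$. Let $\beta=1/(4T)$, and let $G$ be an independent random time with $P(G=k)=\beta(1-\beta)^k$ for $k\ge0$. Then $E[G]\le4T$.

For a stochastic matrix $Q$, let $\nu_Q$ be the distribution after $G$ steps of the $Q$-chain started from $\mu$. For $Q=P_\pi$ this is $\mu$. For $Q=P_{\pi'}$ call it $\nu'$. Summation by parts and (2), applied under $\pi'$, give

$$1-\nu'(B)=\beta^2\sum_{n\ge1}(1-\beta)^{n-1}E[M_n]\le\beta T+\delta\le\tfrac12 .$$

By the chain rule and (6), $D(\nu'\|\mu)\le4Th^2$. The first inequality in (5) now yields

$$4Th^2\ge L/2-\log2\ge L/6 .$$

In particular $2hT^{1/2}\ge1/2$.

Next let $Q$ have the rows of $P_\pi$ on $B_\pi$ and the rows of $P_{\pi'}$ elsewhere. Compare the stationary $P_\pi$-chain with the $Q$-chain started from $\mu$. Their rows differ only outside $B_\pi$, where the stationary chain is found with probability at most $\delta$. Hence

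$$D(\mu\|\nu_Q)\le E[G]\,\delta h^2\le4\delta Th^2 .$$

By the second inequality in (5),

$$\nu_Q(B)\le\delta\,(1+2hT^{1/2})^2\le36\,\delta Th^2. \tag{7}$$

Finally, $\nu_Q$ is the stationary distribution of the positive matrix with entries $(1-\beta)Q(x,y)+\beta\mu(y)$. Let $s$ be the number of states in $B_\pi$. Replacing $Q$ by $P_{\pi'}$ changes only $s$ rows of this matrix, and it multiplies their entries by factors between $e^{-h}$ and $e^h$. A product in (4) contains at most one entry from each row. Therefore

$$\tfrac12\le\nu'(B)\le e^{2hs}\nu_Q(B).$$

Together with (7), this gives the bound on $s$. Q.E.D.

The next lemma gives the term that does not involve $T$. Its first part adapts the likelihood ratio argument of Hellman and Cover [1970], and its second adapts that of Leighton and Rivest [1986].

**Lemma 2.** *$N$ is at least a positive constant, depending only on $r$, times $(\varepsilon^{-2}+\varepsilon^{-d})L$.*

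*Proof.* For $\pi\in Z$ put

$$g_\pi(x)=\sum_{\pi'\in Z,\ \pi'\ne\pi}\frac{\mu_{\pi'}(x)}{\mu_\pi(x)} .$$

Each $\mu_{\pi'}$ gives total mass at most $\delta$ to the sets $B_\pi$ with $\pi\ne\pi'$. Hence $\sum_{\pi'\ne\pi}\mu_{\pi'}(B_\pi)\le2\delta$ for at least half of the $\pi\in Z$. Fix such a $\pi$. Then $\min g_\pi\le4\delta$. Also $\max g_\pi\ge1$, because the mean of $g_\pi$ under $\mu_\pi$ is at least $1$.

For a nonempty proper set $U$ of states, the stationary flow out of $U$ equals the flow into it. Let $\phi>0$ be this flow under $\pi$. Since $P_\pi\le2rP_{\pi'}$ for any two points of $K$,

$$\phi\min_{U^c}g_\pi\le2r\sum_{\pi'\ne\pi}\sum_{y\notin U}\mu_{\pi'}(y)P_{\pi'}(y,U)
=2r\sum_{\pi'\ne\pi}\sum_{x\in U}\mu_{\pi'}(x)P_{\pi'}(x,U^c)\le4r^2\phi\max_Ug_\pi .$$

Thus, when the values of $g_\pi$ are listed in increasing order, each is at most $4r^2$ times its predecessor. At least $\log(1/(4\delta))/\log(4r^2)\ge L/(3\log(4r^2))$ states therefore have $g_\pi<1$. No state has this property for two different $\pi$. Summing over $\pi$ gives a bound of order $\varepsilon^{-d}L$, which suffices when $r\ge3$.

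For $r=2$, put $t=\log(\pi_1/\pi_2)$. By (4), $\mu_\pi(x)=F_x(t)e^{-\Phi(t)}$, where $F_x$ is a polynomial in $e^t$ with nonnegative coefficients and degree below $N$, and $\Phi=\log\sum_xF_x$. The function $\Phi$ is convex, and $0\le\Phi'\le N-1$.

Let neighbors $\pi,\pi'\in Z$ correspond to $t<t'$. The Cauchy–Schwarz inequality and convexity give

$$2\sqrt\delta\ge\sum_x\sqrt{\mu_\pi(x)\mu_{\pi'}(x)}
\ge\exp\Big[\Phi\Big(\frac{t+t'}2\Big)-\frac{\Phi(t)+\Phi(t')}2\Big]
\ge\exp\Big[-\frac{(t'-t)(\Phi'(t')-\Phi'(t))}4\Big].$$

Since $t'-t\le16\varepsilon$, it follows that $\Phi'(t')-\Phi'(t)\ge L/(24\varepsilon)$. The number of consecutive pairs in $Z$ has order $1/\varepsilon$, and summing over them completes the proof. Q.E.D.

*Proof of* (*i*) *and* (*ii*). Part (*i*) is the first assertion of Lemma 1. Summing its second assertion over the disjoint sets $B_\pi$ gives the second term of (*ii*). Lemma 2 gives the first term, and the two lower bounds may be averaged. Q.E.D.

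### 3.2 *Some Routines*

The learner for (*iii*) is assembled from *routines*, which are finite sets of states with an entry and one or more exits. Running a routine while storing a variable with $k$ values multiplies its number of states by $k$. Calculations and random choices between trials are absorbed in the matrices $P_{ij}$.

A routine *takes time* $t$ if the expected number of trials before exit is at most $t$, from each of its states and under every schedule. Statements about its answer refer to a run from its entry.

Two sources of independent draws from $\{1,\dots,r\}$ are available. First, while the learner responds with a fixed vector $p$, the outcomes have distribution $p\Pi$. By (1), $\|v\Pi\|_1\le(1-\eta)\|v\|_1$ whenever the coordinates of $v$ sum to zero. Taking $v=p-\rho$ gives

$$(\eta/r)\,|p-\rho|\le|p\Pi-p|\le2r\,|p-\rho|. \tag{8}$$

Second, the learner can draw from $\rho$ itself if it is willing to mismatch. It chooses $j$ uniformly, makes each response $A_i$ with $i\ne j$ once, and records the outcomes $f(i)$. If $f$ is a tree rooted at $j$, it returns $j$. Otherwise it begins again. By (4), the result has distribution $\rho$. By (1), each attempt succeeds with probability at least $r^{-1}(\eta/r)^{d}$. So a draw uses $O(1)$ states and takes time $O(1)$.

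In the next two lemmas $u$ is the probability of a specified value in one of these sources, and $k\ge1$ is called the *strength*.

**Lemma 3.** *For real $t$ and $0<b\le1/2$ there is a routine, a* comparison *at $t$ with margin $b$, that has $O(k/b)$ states, takes time $O(k/b^2)$, and answers "low" or "high." If $u\ge t+b$, it answers "low" with probability at most $e^{-k}$. If $u\le t-b$, it answers "high" with probability at most $e^{-k}$.*

*Proof.* If $t-b<0$, always answer "high." If $t+b>1$, always answer "low." Otherwise let $m=\lceil2k/b\rceil$ and make repeated attempts of the following kind.

Choose $t'=t\pm b/2$ with equal probabilities, and set a counter to $0$. After each draw, add the indicator of the specified value and subtract an independent Bernoulli variable with mean $t'$. Answer "high" at $m$ and "low" at $-m$. If neither has been reached, abandon the attempt with probability $b/(4m)$.

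An attempt, or any remainder of one, lasts at most $4m/b$ draws on average. For at least one choice of $t'$ we have $|u-t'|\ge b/2$. For that choice, Wald's identity shows that the counter, if never abandoned, reaches $\pm m$ in at most $2m/b$ draws on average. Each attempt therefore produces an answer with probability at least $1/4$. This gives the time bound.

If $u\ge t+b$, the ratio of the probabilities of a downward and an upward step is

$$\frac{(1-u)t'}{u(1-t')}\le e^{-4(u-t')}\le e^{-2b}.$$

An attempt then reaches $-m$ with probability at most $e^{-2bm}\le e^{-4k}$, so the answer is "low" with probability at most $4e^{-4k}\le e^{-k}$. The other case is symmetric. Q.E.D.

A *check* of $u$ against $v$ with margin $b$ consists of comparisons at $v+2b$ and $v-2b$, each with margin $b$. It *fails* if the first says "high" or the second says "low." Thus

$$P(\text{fail})\le2e^{-k}\ \text{ if }|u-v|\le b,\qquad P(\text{fail})\ge1-e^{-k}\ \text{ if }|u-v|\ge3b. \tag{9}$$

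**Lemma 4.** *For each integer $i\ge2$ there is a routine that has $O(4^ik)$ states, takes time $O(4^ik)$, and returns a multiple of $2^{-i}$ in $[0,1]$. Except with probability at most $e^{-k}$, the result is within $2^{-i}$ of $u$.*

*Proof.* At step $s=2,\dots,i$ the routine stores an interval $2^{-s}[a,a+4]\subset[0,1]$, where $a$ is an integer. Initially this is $[0,1]$. It makes comparisons at $2^{-s}(a+3/2)$ and $2^{-s}(a+5/2)$, with margin $2^{-s-1}$ and strength $k+2+i-s$.

If the first says "low," it keeps $2^{-s}[a,a+2]$. Otherwise it keeps $2^{-s}[a+1,a+3]$ or $2^{-s}[a+2,a+4]$, according as the second says "low" or "high." After step $i$ it returns the midpoint.

The intervals contain $u$ unless a comparison errs, which has probability at most $2\sum_se^{-(k+2+i-s)}\le e^{-k}$. The number of states and the time for step $s$ are both $O(4^s(k+2+i-s))$, and these sum to $O(4^ik)$. Q.E.D.

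Let $w=2^{-I}$ be the largest power of $2$ not exceeding $\eta\varepsilon/(12r^3)$. An *estimate* is a vector $z\in\{0,\dots,2^I\}^d$. Put

$$\Delta(z)=\max_{a\le d}|z_a-\rho_a/w| ,$$

and let $p^z$ be a probability vector nearest to $(wz_1,\dots,wz_d,1-w\sum_az_a)$. Then

$$|p^z-\rho|\le2dw\,\Delta(z). \tag{10}$$

Call $z$ *sharp* if $\Delta(z)\le1$, *near* if $\Delta(z)\le3$, and *wrong* if $|p^z-\rho|>\varepsilon$. By (10), a near estimate is not wrong.

Fix $0<q\le1/100$, to be chosen later, and let $\lambda=\log(1/q)$. Note that $q\lambda\le1/16$. Put

$$H=\begin{cases}(\varepsilon^{-2}+\varepsilon^{-d})\lambda, & r\ne3,\\ \varepsilon^{-2}\log(1/\varepsilon)\,(\lambda+\log\log(1/\varepsilon)), & r=3.\end{cases}$$

The constants in the next two lemmas do not depend on $q$.

**Lemma 5.** *There is a routine, the* search*, that has $O(H)$ states, takes time $O(\varepsilon^{-2}\lambda)$, and returns a sharp estimate with probability at least $1-q$.*

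*Proof.* The binary digits are stored beginning with the least significant. Precise measurements are thus made while little is being stored. All draws are from $\rho$.

Suppose that a residue class modulo $2^j$ is stored for coordinate $a$, where $4\le j\le I$. To *recover* the coordinate, use Lemma 4 to find a number $y$ intended to be within $2^{j-3}w$ of $\rho_a$. Then take a member of the class in $[0,2^I]$ nearest to $y/w$. If the class has a member $z_a\in[0,2^I]$ within $3$ of $\rho_a/w$, and $y$ is as accurate as intended, then

$$|y/w-z_a|\le2^{j-3}+3<2^{j-1},$$

so the result is $z_a$.

Let $k_0=\lambda+\log(5d)$, and for $4\le j\le I$ let $k_j=k_0+2\log\min(j,I+1-j)$. The search first treats $a=1,\dots,d$ in turn. It locates $\rho_a$ to within $w$ with strength $k_0$, writes the result as $wz_a$, and keeps only $z_a$ modulo $16$.

It then performs *stages* $j=4,\dots,I$. Stage $j$ recovers each coordinate in turn from its residue modulo $2^j$, with strength $k_j$, and keeps the residue modulo $2^{j+1}$. After stage $I$ the whole estimate is stored. Since $\sum_{j=4}^I e^{-k_j}\le4e^{-k_0}$, it is sharp except with probability at most $5de^{-k_0}=q$.

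The initial part has $O(4^I\lambda)$ states and takes time $O(4^I\lambda)$. Stage $j$ takes time $O(4^{I-j}k_j)$, and these times sum to $O(4^I\lambda)$. Stage $j$ has $O(2^{jd}4^{I-j}k_j)$ states. The sum of these is $O(4^I\lambda)$ for $d=1$, $O(4^II(\lambda+\log I))$ for $d=2$, and $O(2^{Id}\lambda)$ for $d\ge3$. Q.E.D.

Testing an estimate by repeating the search would lose a factor $L$ in the critical value of $T$. The next routine avoids this loss.

**Lemma 6.** *There is a routine with $O(H)$ states, the* review*, that is given an estimate $z$ and either returns an estimate or calls for a search. It has the following properties, where $C_1\ge1$ depends only on $r$ and $\eta$.*

(*a*) *It calls for a search with probability $1/\lambda$ on entry, and with probability at least $\varepsilon^2/\lambda$ after each of its trials.*

(*b*) *If $z$ is sharp, it returns $z$ itself with probability at least $1-C_1/\lambda$.*

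(*c*) *The probability that it returns an estimate that is not near is at most $1/2$. If $z$ is near, this probability is at most $q$.*

*Proof.* Let $J$ be the least integer with $J\ge4$ and $4^J\ge\lambda$, and let $k^*=\lceil\log\lambda\rceil+2$. Suppose first that $J\le I$.

The review reduces every coordinate of $z$ modulo $2^J$, and then treats $a=1,\dots,d$ in turn. It recovers coordinate $a$ with strength $k_0$ and stores the result $z_a'$ in full. It checks $\rho_a$ against $wz_a'$, with margin $w$ and with strengths $2,3,\dots,k^*$ in succession, until a check is passed. If all fail, it calls for a search. Otherwise it reduces $z_a'$ modulo $2^J$ again and continues. After the last coordinate it runs a copy of stages $J,\dots,I$ and returns the result.

If $J>I$, the review keeps $z$ in full, makes the same checks, and omits the recoveries and stages. In both cases the random calls required by (*a*) are superimposed, independently of everything else.

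The recoveries and stages use $O(H)$ states, as in Lemma 5. The checks use

$$O\big(2^{(d-1)\min(J,I+1)}\,4^I\,k^{*2}\big)$$

states. For $d=1$ this is $O(4^I\lambda)$. For $d\ge2$ it is $O(2^Jk^{*2}2^{Id})$, which is $O(\lambda2^{Id})$ because $2^J=O(\lambda^{1/2})$. So the total is $O(H)$.

To prove (*b*), first ignore the superimposed calls. The review then fails to return a sharp $z$ with probability at most $q+2de^{-k^*}=O(1/\lambda)$.

Its expected duration is $O(\varepsilon^{-2})$, for the following reasons. The recoveries and stages take time $O(4^I)$, since $4^J\ge\lambda$. After a correct recovery, (9) shows that the check of strength $k+1$ is reached with probability at most $2e^{-k}$, so the checks last $O(4^I)$ trials on average. Incorrect recoveries add $O(qk^{*2}4^I)=O(4^I)$. The superimposed calls therefore have total probability $O(1/\lambda)$, and (*b*) follows.

For (*c*), let $J\le I$. Suppose that some near estimate is congruent to $z$ modulo $2^J$, as is the case when $z$ is near. The probability that anything else is returned is then at most $q$. If there is no such estimate, then for some $a$ every possible $z_a'$ is more than $3$ from $\rho_a/w$. By (9), the probability that a check of this coordinate is passed is at most $\sum_{k\ge2}e^{-k}<1/2$. If $J>I$, only $z$ can be returned, and the last argument applies when $z$ is not near. Q.E.D.

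### 3.3 *The Upper Bound*

*Proof of* (*iii*). Choose $C_2\ge1$ so that the search takes time $W=C_2\varepsilon^{-2}\lambda$. Put

$$q=\frac{\delta}{256C_1},\qquad \tau=\frac T{25},\qquad \gamma=\min\Big(1,\frac{\delta\tau\varepsilon^2}{32C_1C_2}\Big).$$

Then $\lambda=O(L)$.

When a search or review returns $z$, the learner begins a *spell* of holding $z$, during which it responds with $p^z$. It waits in a single state, which it leaves with probability $1/\tau$ on each trial. If $\gamma=1$, it then enters the review.

If $\gamma<1$, it first makes an *inspection*, still responding with $p^z$. For each $j\le r$ it checks $(p^z\Pi)_j$ against $p^z_j$, with margin $4r^2w$ and strength $\log(2r/\gamma)$. If all checks are passed it resumes waiting. Otherwise the spell ends and it enters the review.

By (8) and (10), $|p^z\Pi-p^z|\le4r^2w$ when $z$ is sharp. When $z$ is wrong, $|p^z\Pi-p^z|\ge\eta\varepsilon/r\ge12r^2w$. So by (9), a completed wait leads to a review with probability at most $\gamma$ if $z$ is sharp, and at least $1/2$ if $z$ is wrong. Both statements are also true when $\gamma=1$.

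The search, the review and the waiting states number $O(H)$ in all. The inspections, present only if $\gamma<1$, use $O(\varepsilon^{-d}\varepsilon^{-1}\log(2r/\gamma))$ states. This is the count asserted in (*iii*), and it remains to verify (2).

Take $C$ large in the hypothesis $T\ge C\varepsilon^{-2}L$. Then $\tau\varepsilon^2\ge1$, so $\log(2r/\gamma)=O(L)$. Hence $\tau$ exceeds both $W$ and the time of an inspection. A spell with a wrong estimate therefore lasts at most $4\tau$ trials on average, and any remainder of such a spell at most $6\tau$.

A *cycle* runs from the beginning of one search to the beginning of the next. Mismatches occur only in the search, in reviews, and in spells with wrong estimates. By Lemma 6(*a*), a cycle contains on average at most $\lambda$ entries to the review, and at most $\varepsilon^{-2}\lambda\le W$ trials of review.

Let $V$ be the expected number of spells in a cycle whose estimate is not near. It is finite, and Lemmas 5 and 6(*c*) give

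$$V\le q+q\lambda+V/2 .$$

Thus $V\le4q\lambda$. The expected number of mismatches in a cycle is consequently at most

$$2W+16q\lambda\tau\le3\tau. \tag{11}$$

From an arbitrary initial state, the trials before the first cycle are treated in the same way, except that the first spell may have any estimate and may be partly over. The corresponding inequality is $V\le1+q\lambda+V/2$. These trials therefore contribute at most

$$2W+4\tau(2+2q\lambda)+2\tau\le13\tau$$

expected mismatches.

We next bound the number of cycles. Let $\ell=\tau\lambda/(2C_1\gamma)$, and call a cycle *long* if it lasts more than $\ell$ trials. Suppose that its search returns a sharp $z$. By Lemma 6(*b*), each wait completed with estimate $z$ leads to a search or to a different estimate with probability at most $\gamma C_1/\lambda$. The expected number of waits completed within $\ell$ trials of the search is at most $\ell/\tau$. So the probability that any of them has this result is at most $1/2$.

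Given the past, each cycle is therefore long with probability at least $(1-q)/2\ge1/4$. At most $n/\ell+1$ long cycles can begin in the first $n$ trials. Hence the expected number of all cycles that begin in those trials is at most $4(n/\ell+1)$.

Whether a cycle begins by trial $n$ is determined before the cycle is run. It follows from (11) that

$$\begin{aligned}
E[M_n]&\le13\tau+4\Big(\frac n\ell+1\Big)(2W+16q\lambda\tau)\\
&\le25\tau+n\Big(\frac{16C_1C_2\gamma}{\tau\varepsilon^2}+128C_1\gamma q\Big)\le T+\delta n .
\end{aligned}$$

Q.E.D.

Several ingredients of the proof have earlier sources besides those already named. Part (*i*) is an analogue of Lorden's [1971] bound on the delay in detecting a change. Economizing on the trials used to watch for a change is studied, without a restriction on memory, by Banerjee and Veeravalli [2012]. The comparison of stationary distributions at the end of Lemma 1 is an entrywise perturbation bound of the kind given by O'Cinneide [1993]. The use of random trees to draw from a stationary distribution appears in Propp and Wilson [1998]. Counters like those of Lemma 3 are classical in sequential analysis, and recomputing digits instead of storing them is a familiar device in computation with bounded space.

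The lower bounds use only noncontingent schedules, while the upper bound holds for every schedule satisfying (1). Thus, for $r\ne3$, contingent reinforcement changes only the constants. For $r=3$ the theorem gives the exact order in the range of Corollary 2 and the exact exponents in Corollary 3, but it leaves the logarithmic factors in the first term undetermined.
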